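# The Doubly Nonlinear Five Gradients Inequality and the JKO Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the five gradients inequality remains true after the densities are replaced by a nonlinear pressure. For radial costs and radial convex functions $H$, under mild regularity assumptions, it holds on all bounded convex domains of dimension $d\ge2$ if and only if an explicit strengthening of McCann's condition is satisfied. For porous medium energies we deduce that an explicit interval of $L^r$ Fisher informations decreases along the JKO scheme. For the porous medium equation, the upper end of this interval is asymptotically optimal as $m\downarrow1$. For bounded solutions on bounded convex planar domains with no-flux conditions, we obtain an explicit spatial Hölder exponent for every $m>1$.

## 1. Introduction

Let $\mu,\nu$ be probability densities on a convex domain $\Omega$, and let $(\psi,\phi)$ be Kantorovich potentials between them for a cost $h(x-y)$. Given a convex function $H$ and a pressure $P$, we call *doubly nonlinear five gradients inequality* the estimate

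$$\int_\Omega \nabla H(\nabla\psi)\cdot\nabla P(\mu)\,dx+\int_\Omega\nabla H(\nabla\phi)\cdot\nabla P(\nu)\,dx\ \ge\ 0. \tag{1}$$

Two cases are classical. If $P(s)=s$, this is the five gradients inequality [15, 8], which holds for every radial convex $H$. If $H$ is a multiple of $h^*$, it expresses the geodesic convexity of the internal energy, and holds under McCann's condition [21, 1].

Caillet and Coudreuse [9] use the first case to dissipate generalized Fisher informations along the JKO scheme [20]. They restrict their method to the logarithmic entropy, pointing out that (1) is false in general and that $H=Ch^*$ is an exception. This raises the question of what lies between the two classical cases: *for which triples $(P,h,H)$ is (1) true?*

We answer this question for radial $h$ and $H$. The inequality holds exactly when the distortion of the map $\nabla H\circ\nabla h$ stays below a threshold determined by $P$ and the dimension. The threshold can be large. For $P(s)=s^2$ and the quadratic cost in the plane, it allows $H=|z|^r$ for all $r$ between $8-4\sqrt3\approx1.07$ and $8+4\sqrt3\approx14.93$.

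### 1.1. Statement of the Main Results

The following notation and assumptions are in force throughout.

- $d\ge2$, and $\Omega\subset\mathbb R^d$ is open, bounded and convex.
- The cost $h\in C^1(\mathbb R^d)$ is radial, strictly convex and superlinear, with $h(0)=0$.
- $H$ is radial, convex and $C^1$ away from the origin, with $H(0)=0$. We set $\nabla H(0)=0$.
- We write $b:=\nabla H\circ\nabla h$ as $b(v)=\beta(|v|)v/|v|$. We assume that the nondecreasing function $\beta$ is positive and $C^1$ on $(0,\infty)$.
- $f\in C([0,\infty))\cap C^2((0,\infty))$ satisfies $f(0)=0$ and $f''>0$. Its pressure is $P(s)=sf'(s)-f(s)$, with $P(0)=0$.

Define

$$\gamma(s):=\frac{sP'(s)}{P(s)}-1,\qquad \kappa(t):=\frac{t\beta'(t)}{\beta(t)}.$$

Thus $\kappa$ is the ratio of the radial to the tangential eigenvalue of $Db$.

**Theorem 1.1.** *The following are equivalent.*

1. *Inequality (1) holds for every $\Omega$ and all probability densities $\mu,\nu$ on $\Omega$ with $P(\mu),P(\nu)\in W^{1,1}(\Omega)$.*
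2. *For all $s,t>0$, the numbers $\gamma=\gamma(s)$ and $\kappa=\kappa(t)$ satisfy*

$$(d-1)\,\gamma^2(\kappa-1)^2\le4\kappa\,(1+d\gamma). \tag{2}$$

If $\gamma\equiv0$, condition (2) is always satisfied. If $\kappa\equiv1$, it is McCann's condition $\gamma\ge-1/d$. For $P(s)=s^m$ with $m\ne1$, it says that $m\ge1-1/d$ and $K^{-1}\le\kappa\le K$, where

$$K=K(d,m):=\frac{\Big(\sqrt{1+d(m-1)}+\sqrt{m\,(1+(d-1)(m-1))}\Big)^2}{(d-1)(m-1)^2}. \tag{3}$$

For $m>1$ we have $K\ge\frac{\sqrt m+1}{\sqrt m-1}$ in every dimension.

We apply this to $f(s)=s^m/(m-1)$, with a potential $V\in C^1(\overline\Omega)$, and to the Fisher informations

$$\mathcal I_r(\rho)=\int_\Omega|\nabla(f'(\rho)+V)|^r\,d\rho.$$

Precise definitions are given in Section 2.

**Theorem 1.2.** *Let $m,q,r>1$, $\tau>0$ and $\kappa=\frac{r-1}{q-1}$. Let $(\rho_k)$ be the JKO iterates of a probability density $\rho_0$, for the energy $\int f(\rho)+V\rho$ and the cost given by $h^*(z)=\frac\tau q|z|^q$.*

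1. *If $K^{-1}\le\kappa\le K$ and $V$ is convex, then $\mathcal I_r(\rho_k)$ is nonincreasing. If in addition $q=2$ and $V$ is $\Lambda$-convex with $\Lambda\ge0$, then*
$$(1+r\Lambda\tau)\,\mathcal I_r(\rho_{k+1})\le\mathcal I_r(\rho_k).$$
2. *If $1\le\kappa<K$, $V=0$ and $\rho_0$ is bounded, then for all $k\ge1$*
$$\mathcal I_r(\rho_k)\le C(d,m,q,r)\left(\frac{\|\rho_0\|_\infty^{m-1}}{k\tau}\right)^{r/q}.$$

**Corollary 1.3.** *Let $m>1$, and let $\rho_t$ solve $\partial_t\rho=\Delta\rho^m$ in $\Omega$ with no-flux boundary conditions, starting from a bounded probability density. Take $V=0$.*

1. *For $1+K^{-1}\le r\le1+K$, the function $t\mapsto\mathcal I_r(\rho_t)$ is nonincreasing.*
2. *For $2\le r<1+K$ and $t>0$,*
$$\big\|\nabla\rho_t^{\,m-1+1/r}\big\|_{L^r(\Omega)}\le C(d,m,r)\,\|\rho_0\|_\infty^{(m-1)/2}\,t^{-1/2}.$$
3. *If $1+K>d$, then $\rho_t^{m-1}\in C^{0,a}(\overline\Omega)$ for all $t>0$ and all*
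$$0<a<a_*:=\frac{(m-1)(K+1-d)}{(m-1)(K+1)+1}.$$

The condition $1+K>d$ holds for every $m>1$ when $d=2$, and for $1<m<7+2\sqrt{10}$ when $d=3$.

### 1.2. A Remark on optimality and on the hypotheses

Condition (2) is necessary and sufficient for (1). We do not claim that, for a fixed $m$, it is necessary for the monotonicity of $\mathcal I_r$. In the Appendix we prove that monotonicity fails for large $r$ whenever $m>1$, and that the threshold $1+K$ is asymptotically exact as $m\downarrow1$.

Nor do we claim that $a_*$ is optimal. The focusing solutions of Aronson and Graveleau [4] limit the possible Hölder exponent of $\rho^{m-1}$. In the plane their exponent is numerically about $0.83$ for $m=2$ and $0.69$ for $m=4$ (see [4, 6]). Our values are $a_*\approx0.81$ and $a_*\approx0.63$.

Theorem 1.1 includes fast diffusion pressures. In the applications we assume that $f$ is superlinear, so that the JKO minimizers have no singular part.

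### 1.3. Comparison with the Literature

The five gradients inequality is due to De Philippis, Mészáros, Santambrogio and Velichkov [15], who used it to obtain $BV$ bounds, including for nonlinear diffusion. It was extended to radial costs by Caillet [8], and to manifolds by Di Marino, Murro and Radici [16]. These versions are linear in the densities. They give the decay of generalized Fisher informations for the logarithmic entropy, as shown in [17, 10, 9]. Our passage from (1) to a dissipation estimate follows these three papers.

For nonlinear pressures, the decay of $\mathcal I_2$ is a basic step of the entropy method [11, 22]. Its counterpart for general costs rests on geodesic convexity [1, 13]. Other Lyapunov functionals that are quadratic in the gradient appear in [12, 2]. The technique of integrating by parts with Alexandrov Hessians and discarding a singular part of favourable sign comes from [21, 13, 8].

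Hölder continuity for the porous medium equation, with a non-explicit exponent, goes back to Caffarelli and Friedman [7]. A non-explicit gain of integrability for the gradient was proved by Gianazza and Schwarzacher [18]. Bernstein's method gives Lipschitz bounds for suitable powers of $\rho$ when $m$ is close to $1$: see Bénilan [5], under the condition $(d-1)(m-1)^2<1$, and David and Santambrogio [14]. In dimensions two and three, Corollary 1.3 goes well beyond this range, and its Sobolev bounds hold for all $m>1$ in every dimension. We have found neither condition (2) nor the resulting interval of exponents in the literature.

### 1.4. The continuous computation

The origin of (2) can be seen on a smooth positive solution of $\partial_t\rho=\Delta P(\rho)$. Let $H\in C^2$, and suppose that $\rho$ is constant near $\partial\Omega$ at the time considered. The function $u=f'(\rho)$ satisfies $\partial_tu=P'(\rho)\Delta u+|\nabla u|^2$. Hence

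$$\frac d{dt}\int H(\nabla u)\,d\rho=\int\nabla H(\nabla u)\cdot\big[\rho\nabla(P'(\rho)\Delta u)+\rho\, D^2u\,\nabla u\big]dx.$$

The bracket equals $\nabla(\gamma(\rho)P(\rho)\Delta u)+\operatorname{div}(P(\rho)D^2u)$. With $A=D^2H(\nabla u)$ and $M=D^2u$, integration by parts gives

$$\frac d{dt}\int H(\nabla u)\,d\rho=-\int P(\rho)\big[\operatorname{tr}(AM^2)+\gamma(\rho)\operatorname{tr}(AM)\operatorname{tr}M\big]dx. \tag{4}$$

Condition (2) says that this quadratic form in $M$ is nonnegative. We will see that the same condition controls transport over a finite distance. The reason is that each particle moves at constant velocity, so the matrix $A$ does not change along its trajectory.

## 2. Preliminaries

### 2.1. Optimal transportation

We refer to [3, 23, 25] for the following facts. Let $\mathcal T_h(\mu,\nu)$ be the optimal cost between two densities. Kantorovich potentials are always chosen conjugate, meaning that $\phi=\psi^c$ and $\psi=\phi^c$, where

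$$\psi^c(y):=\min_{x\in\overline\Omega}\{h(x-y)-\psi(x)\}.$$

They are Lipschitz on $\overline\Omega$, with a constant depending only on $h$ and $\Omega$. The optimal maps $T$ from $\mu$ to $\nu$ and $S$ from $\nu$ to $\mu$ are unique and inverse to each other. They are given by

$$T=\mathrm{id}-\nabla h^*(\nabla\psi),\qquad S=\mathrm{id}-\nabla h^*(\nabla\phi),$$

and $\nabla\phi\circ T=-\nabla\psi$ holds $\mu$-a.e. If costs $h_j$ converge locally uniformly to $h$, the optimal maps converge in $\mu$-measure [25, Corollary 5.23].

When $P(\mu)\in W^{1,1}(\Omega)$, we set

$$E(\mu,\nu):=\int_\Omega b(x-T(x))\cdot\nabla P(\mu)\,dx.$$

Since $\nabla P(\mu)=0$ a.e. on $\{\mu=0\}$, the left-hand side of (1) equals

$$\mathcal G(\mu,\nu):=E(\mu,\nu)+E(\nu,\mu).$$

This expression no longer involves $H$, so we may approximate $h$ and $b$ independently.

**Lemma 2.1** (Second-order structure). *Suppose that $h$ is smooth and $D^2h>0$. For $\mu$-a.e. $x$, the Alexandrov Hessians $D^2\psi(x)$ and $D^2\phi(T(x))$ exist. With $B=D^2h^*(\nabla\psi(x))$, the symmetric matrix $J:=I-B^{1/2}D^2\psi(x)B^{1/2}$ is positive definite, and*

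$$J^{-1}=I-B^{1/2}D^2\phi(T(x))B^{1/2},\qquad \mu(x)=\nu(T(x))\det J.$$

*Proof.* The potentials are locally semiconcave on $\mathbb R^d$. By Alexandrov's theorem, their superdifferentials have first-order expansions at almost every point. As $\mu$ and $\nu$ are absolutely continuous, this applies at $x$ and at $y=T(x)\in\Omega$ for $\mu$-a.e. $x$.

Let $x'\to x$, and choose $y'$ with $\psi(x')+\phi(y')=h(x'-y')$. Then $\nabla h(x'-y')$ is a supergradient of $\psi$ at $x'$, and its opposite is a supergradient of $\phi$ at $y'$. Therefore

$$y'-y=(I-BD^2\psi(x))(x'-x)+o(|x'-x|),$$
$$x'-x=(I-BD^2\phi(y))(y'-y)+o(|y'-y|).$$

The two matrices are thus inverse to each other, and conjugating by $B^{1/2}$ gives the formula for $J^{-1}$. Since $h(\cdot-y)-\psi$ is minimal at $x$, we have $J\ge0$, and hence $J>0$. The last identity is the Jacobian equation for the essentially injective map $T$ [3, Lemma 5.5.3 and Theorem 6.2.7]. ∎

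### 2.2. Functionals over probabilities

For $V\in C^1(\overline\Omega)$, the energy of a density $\rho$ is $\mathcal F(\rho)=\int_\Omega(f(\rho)+V\rho)\,dx$. If $P(\rho)\in W^{1,1}(\Omega)$, we define

$$w_\rho:=\frac{\nabla P(\rho)}\rho+\nabla V\quad\text{on }\{\rho>0\},\qquad \mathcal I_H(\rho):=\int H(w_\rho)\,d\rho.$$

Otherwise we set $\mathcal I_H(\rho)=+\infty$. We write $\mathcal I_r$ when $H=|\cdot|^r$.

As in [9], a function $\omega\ge0$ is a *modulus of monotonicity* of $V$ if $(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\omega(x-y)$ for all $x,y\in\Omega$.

### 2.3. One-Step JKO Scheme

The next lemma is standard (see [1, 19, 23]). We include a proof because the densities may vanish.

**Lemma 2.2.** *Let $f$ be superlinear and let $\mu$ be a probability density. Then $\mathcal F+\mathcal T_h(\cdot,\mu)$ has a unique minimizer $\rho=Q[\mu]$ among probability densities, and $P(\rho)$ is Lipschitz. If $T$ is the optimal map from $\rho$ to $\mu$, with potentials $(\psi,\phi)$, then $\rho$-a.e.*

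$$w_\rho=-\nabla\psi=\nabla\phi\circ T,\qquad T=\mathrm{id}+\nabla h^*(w_\rho). \tag{5}$$

*If $V=0$, then $\|\rho\|_\infty\le\|\mu\|_\infty$.*

*Proof.* The function $f^*(a)=\sup_{s\ge0}(as-f(s))$ is $C^1$, nonnegative, nondecreasing, and superlinear at $+\infty$. For $\psi\in C(\overline\Omega)$, the quantity

$$D(\psi)=\int\psi^c\,d\mu-\int_\Omega f^*(-\psi-V)\,dx$$

is a lower bound for the minimization problem. Replacing $\psi$ by $\psi^{cc}$ does not decrease $D$. Conjugate functions are equi-Lipschitz, and on them $D\to-\infty$ as their mean tends to $\pm\infty$. So $D$ has a conjugate maximizer $\psi$.

For $\mu$-a.e. $y$, the minimum defining $\psi^c(y)$ is attained at a single point $S(y)$. Differentiating $D(\psi+\varepsilon\zeta)$ at $\varepsilon=0$ gives

$$S_\#\mu=(f^*)'(-\psi-V)=:\rho.$$

Then $\mathcal F(\rho)+\mathcal T_h(\rho,\mu)=D(\psi)$, so $\rho$ is a minimizer. It is unique by strict convexity. Moreover $P(\rho)=f^*(-\psi-V)$ is Lipschitz, with gradient $-\rho\nabla(\psi+V)$. This proves (5).

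Let $V=0$. Since $\psi(Tx)\le-\phi(Tx)\le\psi(x)$, we have $\rho(Tx)\ge\rho(x)$. The set $Z=\{\rho>\|\mu\|_\infty\}$ therefore satisfies $\int_Z\rho\le\int_Z\mu$, and so it is negligible. ∎

The JKO iterates are defined by $\rho_{k+1}=Q[\rho_k]$.

## 3. Proof of Theorem 1.1

The proof has four steps.

1. We turn (2) into a matrix inequality along one trajectory.
2. For regular $h$ and $b$, we bound $\mathcal G$ from below by an integral over trajectories.
3. We remove the regularity assumptions while preserving (2).
4. When (2) fails, we construct a counterexample from a radial map.

### 3.1. The inequality along one trajectory

For $v\ne0$ and $e=v/|v|$, we have

$$Db(v)=\frac{\beta(|v|)}{|v|}\big(I+(\kappa(|v|)-1)\,e\otimes e\big). \tag{6}$$

**Lemma 3.1.** *Let $\kappa\ge0$, $\gamma\in\mathbb R$ and $A=\operatorname{diag}(\kappa,1,\dots,1)$. If (2) holds, then*

$$\operatorname{tr}(AM^2)+\gamma\operatorname{tr}(AM)\operatorname{tr}M\ge0$$

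*for every symmetric matrix $M$. If (2) fails, this expression is negative for some $M=\operatorname{diag}(a,c,\dots,c)$ with $c>0$.*

*Proof.* Put $n=d-1$, $a=M_{11}$ and $c=\frac1n\sum_{i\ge2}M_{ii}$. Then $\operatorname{tr}(AM^2)\ge\kappa a^2+nc^2$. The expression is therefore at least

$$\Gamma(a,c):=\kappa(1+\gamma)a^2+n\gamma(\kappa+1)ac+n(1+n\gamma)c^2, \tag{7}$$

with equality for $M=\operatorname{diag}(a,c,\dots,c)$. The discriminant of $\Gamma$ is

$$n\big[n\gamma^2(\kappa-1)^2-4\kappa(1+d\gamma)\big].$$

Suppose that (2) holds. Then $1+d\gamma\ge0$; when $\kappa=0$, this is because (2) forces $\gamma=0$. The diagonal coefficients of $\Gamma$ are thus nonnegative and its discriminant is nonpositive, so $\Gamma\ge0$.

If (2) fails, then $\Gamma$ is negative on a nonempty open symmetric cone. Such a cone contains a point with $c>0$. ∎

Let $A\ge0$ and $J>0$ be symmetric matrices, and let $s>0$. For $\sigma\in[0,1]$, put

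$$J_\sigma=I+\sigma(J-I),\qquad M_\sigma=(J-I)J_\sigma^{-1},\qquad s_\sigma=\frac s{\det J_\sigma},$$

and define

$$g(\sigma):=\frac{P(s_\sigma)}{s_\sigma}\operatorname{tr}(AM_\sigma). \tag{8}$$

We have $M_\sigma'=-M_\sigma^2$ and $s_\sigma'=-s_\sigma\operatorname{tr}M_\sigma$. It follows that

$$g'(\sigma)=-\frac{P(s_\sigma)}{s_\sigma}\big[\operatorname{tr}(AM_\sigma^2)+\gamma(s_\sigma)\operatorname{tr}(AM_\sigma)\operatorname{tr}M_\sigma\big]. \tag{9}$$

By (6) and Lemma 3.1, condition (2) makes $g$ nonincreasing whenever $A=Db(v)$.

### 3.2. Integration by parts

We call the pair $(h,b)$ *regular* if $h$ is smooth with $D^2h>0$, and $\beta(t)$ is a positive multiple of $t$ near $0$. In that case $b\in C^1(\mathbb R^d)$. We denote by $g_x$ the function (8) built from $s=\mu(x)$, $A=Db(x-T(x))$ and the matrix $J$ of Lemma 2.1.

**Proposition 3.2.** *Let $(h,b)$ be regular. If $P(\mu)\in W^{1,1}(\Omega)$, then*

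$$E(\mu,\nu)\ge\int g_x(0)\,d\mu(x).$$

*If $P(\nu)\in W^{1,1}(\Omega)$, then*

$$E(\nu,\mu)\ge-\int g_x(1)\,d\mu(x).$$

*In each case the integral converges absolutely.*

*Proof.* Let $F=b\circ\nabla h^*$ and $\xi=F(\nabla\psi)=b(\mathrm{id}-T)$. By radial symmetry, the nonnegative matrices $Db(\nabla h^*(z))$ and $D^2h^*(z)$ commute. Hence $DF$ is symmetric and nonnegative, and $DF(\nabla\psi)=B^{1/2}AB^{1/2}$.

Let $\psi_\varepsilon$ be a mollification of $\psi$. On $\Omega$, its gradient is bounded and its Hessian is bounded above, uniformly in $\varepsilon$. Therefore

$$-\operatorname{div}F(\nabla\psi_\varepsilon)=-\operatorname{tr}\big(DF(\nabla\psi_\varepsilon)D^2\psi_\varepsilon\big)\ge-C.$$

This quantity converges a.e. to $\operatorname{tr}(A(J-I))$. By Fatou's lemma, every nonnegative $\zeta\in W_0^{1,1}(\Omega)$ satisfies

$$\int\xi\cdot\nabla\zeta\,dx\ge\int\zeta\operatorname{tr}(A(J-I))\,dx. \tag{10}$$

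Take $\zeta=\chi_\delta P(\mu)$, where $\chi_\delta=\min(1,\operatorname{dist}(\cdot,\partial\Omega)/\delta)$. The function $\chi_\delta$ is concave on $\overline\Omega$, and $T$ takes its values there. Thus, almost everywhere,

$$\nabla\chi_\delta(x)\cdot(x-T(x))\le\chi_\delta(x)-\chi_\delta(T(x))\le1.$$

Since $\xi$ is a bounded nonnegative multiple of $x-T(x)$, we get

$$\int P(\mu)\,\xi\cdot\nabla\chi_\delta\,dx\le C\int_{\{\chi_\delta<1\}}P(\mu)\,dx\longrightarrow0.$$

Letting $\delta\to0$ in (10) and using Fatou's lemma again gives

$$E(\mu,\nu)\ge\int P(\mu)\operatorname{tr}(A(J-I))\,dx.$$

This is the first claim. The integrand is bounded below by $-CP(\mu)$, so it is integrable.

For the second claim, exchange $\mu$ and $\nu$ and substitute $y=T(x)$. Since $Db$ and $D^2h^*$ are even, Lemma 2.1 yields

$$E(\nu,\mu)\ge\int\frac{P(\nu\circ T)}{\nu\circ T}\operatorname{tr}\big(A(J^{-1}-I)\big)\,d\mu.$$

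We conclude by noting that $s_1=\nu\circ T$ and $M_1=I-J^{-1}$. ∎

### 3.3. Sufficiency of the condition

Assume (2). For a regular pair, Proposition 3.2 and (9) give

$$\mathcal G(\mu,\nu)\ge\int\big(g_x(0)-g_x(1)\big)\,d\mu\ge0. \tag{11}$$

For a general pair, choose a continuous function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Define $\beta_\varepsilon$ by

$$\frac{t\beta_\varepsilon'(t)}{\beta_\varepsilon(t)}=1+\chi(t/\varepsilon)(\kappa(t)-1),\qquad\beta_\varepsilon(\varepsilon)=\beta(\varepsilon).$$

This function is nondecreasing, linear near $0$, and equal to $\beta$ on $[\varepsilon,\infty)$. For fixed $\gamma\ge-1/d$, the values of $\kappa$ satisfying (2) form an interval containing $1$. Hence the corresponding field $b_\varepsilon$ still satisfies (2).

Let $h_j$ be a radial mollification of $h$ at scale $1/j$, plus $|z|^2/j$, normalized to vanish at $0$. Each pair $(h_j,b_\varepsilon)$ is regular, so (11) applies to it.

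We first let $j\to\infty$. The optimal maps converge in $\mu$-measure, and hence also in measure for $|\nabla P(\mu)|\,dx$, which is finite and absolutely continuous with respect to $\mu$. The same holds for $\nu$. As $b_\varepsilon$ is continuous, we obtain $\mathcal G\ge0$ for $(h,b_\varepsilon)$.

Finally, $b_\varepsilon\to b$ pointwise and boundedly on bounded sets. Dominated convergence gives (1).

### 3.4. End of the proof

Suppose that (2) fails at $(s_*,t_*)$. Take $M=\operatorname{diag}(a,c,\dots,c)$ from Lemma 3.1, and consider (8) with

$$s=s_*,\qquad A=Db(t_*e_1),\qquad J=I+\varepsilon M.$$

By (9), $\varepsilon^{-2}(g(0)-g(1))$ has a negative limit as $\varepsilon\to0$. Fix $\varepsilon>0$ such that $J>0$ and $g(0)<g(1)$.

Put $\ell=t_*/(\varepsilon c)$ and $j_*=\det J$. Choose a smooth increasing diffeomorphism $R$ of $[0,\infty)$ that is the identity near $0$ and near infinity, and such that

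$$R(t)^d=(\ell+t_*)^d+j_*(t^d-\ell^d)\quad\text{for $t$ near }\ell.$$

Let $T(x)=R(|x|)x/|x|$ and $x_*=\ell e_1$. Then $T(x_*)-x_*=t_*e_1$ and $DT(x_*)=J$. Moreover $\det DT=j_*$ near $x_*$.

The map $T$ is optimal between any compactly supported density and its image. Indeed, $h(x-y)\ge h((|x|-|y|)e_1)$, with equality on the graph of $T$, and increasing maps are optimal on the line for convex costs.

For small $0<\delta'<\delta$, let

$$\mu_1(x)=s_*\min\big(1,(\delta-|x-x_*|)_+/\delta'\big).$$

Complete $\mu_1$ to a probability density $\mu$ by adding a cone-shaped bump far away, in the region where $T=\mathrm{id}$. Let $\nu=T_\#\mu$, and let $\Omega$ be a large ball containing both supports. The function $P$ is absolutely continuous on bounded intervals, and $\nu\circ T=\mu_1/j_*$ near $x_*$. Hence $P(\mu),P(\nu)\in W^{1,1}(\Omega)$.

The added bump contributes nothing to $\mathcal G$, because $b(0)=0$. Near the support of $\mu_1$ the field $b(\mathrm{id}-T)$ is $C^1$, and the same is true of $b(\mathrm{id}-T^{-1})$ near its image. Ordinary integration by parts gives

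$$\mathcal G(\mu,\nu)=\int\Big[P(\mu_1)\operatorname{tr}\big(A_x(DT-I)\big)-j_*P(\mu_1/j_*)\operatorname{tr}\big(A_x(I-(DT)^{-1})\big)\Big]dx,$$

where $A_x=Db(x-T(x))$.

As $\delta'\to0$, this tends to the integral over $B(x_*,\delta)$ of a continuous function that does not depend on $\delta$. Its value at $x_*$ is $s_*(g(0)-g(1))<0$. Choosing first $\delta$ and then $\delta'$ small, we obtain $\mathcal G(\mu,\nu)<0$. This completes the proof of Theorem 1.1. ∎

## 4. Applications

### 4.1. One-Step dissipation of Fisher's information

We first extend the dissipation estimate of [9] beyond the logarithmic entropy.

**Proposition 4.1.** *Let $f$ be superlinear, let $V$ have modulus of monotonicity $\omega$, and let $\mu$ be a probability density with $P(\mu)\in W^{1,1}(\Omega)$. Then $\rho=Q[\mu]$ satisfies*

$$\mathcal I_H(\mu)\ge\mathcal I_H(\rho)+\mathcal G(\rho,\mu)+\int_{\{w_\rho\ne0\}}\frac{|\nabla H(w_\rho)|}{|\nabla h^*(w_\rho)|}\,\omega(\nabla h^*(w_\rho))\,d\rho. \tag{12}$$

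*Under condition (2), the term $\mathcal G(\rho,\mu)$ is nonnegative.*

*Proof.* We use the notation of Lemma 2.2. By convexity of $H$,

$$\mathcal I_H(\mu)\ge\int H(\nabla\phi)\,d\mu+\int\nabla H(\nabla\phi)\cdot(w_\mu-\nabla\phi)\,d\mu.$$

By (5) and the oddness of $\nabla H$, the right-hand side equals

$$\mathcal I_H(\rho)+\int\nabla H(\nabla\phi)\cdot w_\mu\,d\mu+\int\nabla H(\nabla\psi)\cdot w_\rho\,d\rho.$$

The pressure terms in the last two integrals add up to $\mathcal G(\rho,\mu)$. The potential terms add up to

$$\int\nabla H(w_\rho)\cdot(\nabla V\circ T-\nabla V)\,d\rho.$$

The vector $\nabla H(w_\rho)$ is a nonnegative multiple of $\nabla h^*(w_\rho)=T-\mathrm{id}$, so the definition of $\omega$ gives (12). The last assertion is Theorem 1.1. ∎

*Proof of Theorem 1.2, part 1.* For $H=|z|^r$, the function $\beta$ is a multiple of $t^\kappa$, so (2) holds. Apply (12) with $\omega=0$. When $q=2$ and $\omega=\Lambda|\cdot|^2$, the last term of (12) equals $r\Lambda\tau\,\mathcal I_r(\rho)$. ∎

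### 4.2. Regularization along the scheme

When (2) is strict, the proof of Theorem 1.1 leaves a remainder. We write $a_-=\max(-a,0)$.

**Proposition 4.2.** *Let $P(s)=s^m$ with $m>1$, and let $b(v)=|v|^{\kappa-1}v$ with $1\le\kappa<K$. Suppose that $\mu^{m-1},\nu^{m-1}\le\Pi$ for a constant $\Pi$, and that $\mu^m\in W^{1,1}(\Omega)$. Set*

$$N:=\int(\operatorname{div}b)(x-T(x))\,d\mu=(\kappa+d-1)\int|x-T(x)|^{\kappa-1}\,d\mu.$$

*Then*

$$E(\mu,\nu)_-\le\Pi N. \tag{13}$$

*If also $\nu^m\in W^{1,1}(\Omega)$, then for some $\delta=\delta(d,m,\kappa)>0$,*

$$\delta\,\big(E(\mu,\nu)_-\big)^2\le\Pi N\,\mathcal G(\mu,\nu). \tag{14}$$

*Proof.* It suffices to treat the regular pairs $(h_j,b_\varepsilon)$ of Section 3.3, with $N$ defined through $\operatorname{div}b_\varepsilon$. Indeed, these divergences are continuous and converge locally uniformly to $\operatorname{div}b$, so $N$ passes to the limit together with $E$. The eigenvalue ratios of $Db_\varepsilon$ lie in $[1,\kappa]$.

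Proposition 3.2 gives

$$E(\mu,\nu)_-\le\int g_x(0)_-\,d\mu.$$

Since $J>0$, we have $g_x(0)\ge-\Pi\operatorname{tr}A$. This proves (13).

Let $\gamma=m-1$. By continuity of $K$, we can choose $\delta\in(0,1)$ such that $\kappa\le K\big(d,1+\frac\gamma{1-\delta}\big)$. Apply Lemma 3.1 with $\gamma/(1-\delta)$ in place of $\gamma$. Together with the Cauchy–Schwarz inequality, it gives

$$\operatorname{tr}(AM^2)+\gamma\operatorname{tr}(AM)\operatorname{tr}M\ge\delta\operatorname{tr}(AM^2)\ge\delta\,\frac{(\operatorname{tr}AM)^2}{\operatorname{tr}A}.$$

Concavity of $\log\det$ implies $s_\sigma\le\max(s_0,s_1)$, and hence $P(s_\sigma)/s_\sigma\le\Pi$. So (9) yields

$$g_x'\le-\frac{\delta\,g_x^2}{\Pi\operatorname{tr}A}.$$

As $g_x$ is nonincreasing, $|g_x(\sigma)|\ge g_x(0)_-$ for all $\sigma$. Integrating in $\sigma$ and using (11), we obtain

$$\mathcal G(\mu,\nu)\ge\frac\delta\Pi\int\frac{(g_x(0)_-)^2}{\operatorname{tr}A}\,d\mu.$$

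Since $\int\operatorname{tr}A\,d\mu=N$, the Cauchy–Schwarz inequality gives (14). ∎

*Proof of Theorem 1.2, part 2.* Take $H=\tau^\kappa|z|^r/r$, so that $b(v)=|v|^{\kappa-1}v$. Put $\Pi=\|\rho_0\|_\infty^{m-1}$ and $I_k=\mathcal I_r(\rho_k)$. By Lemma 2.2, $\rho_k^{m-1}\le\Pi$ for all $k$, and $I_k<\infty$ for $k\ge1$.

We apply Proposition 4.2 to the pair $(\rho_k,\rho_{k-1})$. By (5) and Hölder's inequality,

$$E(\rho_k,\rho_{k-1})=-\tau^\kappa I_k,\qquad N\le(\kappa+d-1)\,\tau^{\kappa-1}I_k^{1-q/r}.$$

Set

$$y_k:=\frac{\tau I_k^{q/r}}{(\kappa+d-1)\Pi}.$$

Inequality (13) gives $y_k\le1$ for all $k\ge1$. For $k\ge2$, inequalities (12) and (14) give

$$I_{k-1}\ge I_k(1+r\delta y_k).$$

Let $c=(1+r\delta)^{q/r}-1>0$. Since $q\le r$ and $y_k\le1$, concavity implies $y_{k-1}\ge y_k(1+cy_k)$. As long as $y_k>0$, it follows that

$$\frac1{y_k}-\frac1{y_{k-1}}\ge\frac c{1+cy_k}\ge\frac c{1+c}.$$

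Together with $y_1\le1$, this gives $y_k\le\frac{1+c}{ck}$, which is the claimed bound. ∎

### 4.3. The porous medium equation

*Proof of Corollary 1.3.* Take $q=2$ and $V=0$. As $\tau\to0$, the iterates $\rho_{\lceil t/\tau\rceil}$ converge weakly to $\rho_t$ for each $t$. The limit is the Wasserstein gradient flow of $\mathcal F$, which is the weak solution of the no-flux problem and defines a semigroup (see [1, 22] and [3, Chapter 11]).

Let $\theta=m-1+1/r<m$. For a bounded density $\rho$, the quantity $\mathcal I_r(\rho)$ is finite if and only if $\rho^\theta\in W^{1,r}(\Omega)$, and then

$$\mathcal I_r(\rho)=(m/\theta)^r\int_\Omega|\nabla\rho^\theta|^r\,dx. \tag{15}$$

One implication follows by applying the chain rule to $(\rho^m+\varepsilon)^{\theta/m}$ and letting $\varepsilon\to0$. The other follows by applying it to $(\rho^\theta)^{m/\theta}$.

By (15) and Rellich's theorem, $\mathcal I_r$ is lower semicontinuous along uniformly bounded, weakly convergent sequences of densities. Both estimates of Theorem 1.2 therefore pass to the limit. With the semigroup property, this proves parts 1 and 2.

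If $d<r<1+K$, Morrey's embedding gives $\rho_t^\theta\in C^{0,1-d/r}(\overline\Omega)$. Raising to the power $(m-1)/\theta<1$ shows that $\rho_t^{m-1}$ is Hölder continuous with exponent

$$\frac{(m-1)(r-d)}{(m-1)r+1}.$$

Letting $r\uparrow1+K$ proves part 3. ∎

## Appendix A. Optimality of the upper exponent

The counterexample of Section 3.4 uses two freely chosen densities. We show here that the same obstruction occurs along the porous medium equation itself, with $V=0$.

**Proposition A.1.** *Let $\Omega=B(0,2)\subset\mathbb R^d$, with $d\ge2$. In each of the following cases, $\partial_t\rho=\Delta\rho^m$ has a smooth positive no-flux solution of mass one such that $\frac d{dt}\mathcal I_r(\rho_t)>0$ at $t=0$.*

1. *$m>1$ is arbitrary, and $r$ is large enough in terms of $d$ and $m$.*
2. *$r\ge(1+\varepsilon)(1+K)$, where $\varepsilon>0$ is arbitrary and $m>1$ is close enough to $1$ in terms of $d$ and $\varepsilon$.*

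*Proof.* Write $\gamma=m-1$, $n=d-1$ and $s=|x|$. On the interval $Z=(\frac34,\frac54)$, define

$$U(s)=2s+\Big(\tfrac1{16}-(s-1)^2\Big)^{-1}.$$

This function is positive and convex, and $U'(1)=2$. Define $u$ by

$$u(1)=\tfrac12,\qquad u'=e^{-U/(\gamma r)}\ \text{ on }Z,\qquad u'=0\ \text{ elsewhere}.$$

Then $u$ is smooth, with values in $[\frac14,\frac34]$. As $\gamma r\to\infty$, it converges to $s-\frac12$ uniformly on $Z$.

Let $\rho_0$ be the probability density proportional to $u(|x|)^{1/\gamma}$. It is smooth, positive and constant near $\partial\Omega$, so the corresponding solution is smooth up to $t=0$ [24]. Moreover $f'(\rho_0)$ is a positive multiple of $u$. By (4) and (7) with $\kappa=r-1\ge1$, the derivative of $\mathcal I_r$ at $t=0$ is a negative multiple of

$$X:=\int_Zu^{1+1/\gamma}\,e^{-U/\gamma}\,s^{d-3}\,Y(s)\,ds,$$

where

$$Y:=\Gamma\Big(\frac{su''}{u'},1\Big)=\frac{(r-1)(1+\gamma)}{\gamma^2r^2}(sU')^2-n\,sU'+n(1+n\gamma).$$

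We must show that $X<0$.

*Case 1.* Fix $\gamma$ and let $r\to\infty$. The first term of $Y$ disappears by dominated convergence. Integrating the term containing $sU'$ by parts, we find

$$X\longrightarrow n(1+\gamma)\int_Z\big(s-\tfrac12\big)^{1+1/\gamma}e^{-U/\gamma}s^{d-3}\Big(1-\frac s{s-1/2}\Big)ds<0.$$

*Case 2.* By (3), $\gamma^2K\to4/n$ as $\gamma\to0$. So there is $L>4/n$ such that $r\gamma^2\ge L$ for all small $\gamma$. In particular $\gamma r\to\infty$, and all the estimates below are uniform in $r$. We have

$$Y\le\frac{1+\gamma}L(sU')^2-n\,sU'+n(1+n\gamma).$$

At $s=1$ and $\gamma=0$, the right-hand side equals $4/L-n<0$. Hence, for small $\gamma$, we have $Y\le-c<0$ on a fixed neighbourhood $Z_0$ of $1$, and $Y\le C(1+U'^2)$ on all of $Z$.

Let $\Xi(s)=\log(s-\frac12)-U(s)$. This function is strictly concave and has its maximum at $s=1$. Uniformly on $Z$, the weight in $X$ equals $\exp((\Xi+o(1))/\gamma)$. The contribution of $Z_0$ to $X$ is therefore at most

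$$-\exp\big((\Xi(1)-o(1))/\gamma\big).$$

Outside $Z_0$ we have $\Xi\le\Xi(1)-c'$ for some $c'>0$. Since $\int_Z(1+U'^2)e^\Xi\,ds<\infty$, the contribution of $Z\setminus Z_0$ is at most

$$\exp\big((\Xi(1)-c'+o(1))/\gamma\big).$$

Thus $X<0$ for small $\gamma$. ∎
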